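# Minimax Rates for Kernel Ordinary Differential Equations with One or Many Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ordinary differential equations describe a system of $p$ variables through sparse sums of smooth main effects and interactions. In this article, we determine how accurately these functionals can be estimated from $R$ experiments with $n$ noisy time points each. For Sobolev smoothness $\beta>1$ and known initial states, the largest of the $p$ squared errors has minimax rate
$$n^{-2\beta}+(nR)^{-2\beta/(2\beta+3)}+\{\log p/(nR)\}^{\beta/(\beta+1)},$$
truncated at one. This holds for all $n,R,p$ and every fixed order of interaction. The rate has no logarithmic factor for interactions and no term for smoothing individual trajectories. Unknown initial states cost at most an additional $1/n$. For one prescribed functional, we obtain the rate up to a factor $n^{o(1)}$ in all regimes, and up to constants in wide ranges that include $R=1$. The case $R=1$ corrects the main theorem of Dai and Li (2022). For $\beta\ge2$, we show that their estimator attains the corrected rate without their sparsity and inverse Poincaré assumptions.

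**Key Words:** Errors in variables; High dimensionality; Minimax rate; Ordinary differential equations; Smoothing spline analysis of variance.

## 1 Introduction

Ordinary differential equations (ODEs) are a standard language for gene regulation, biochemical kinetics and brain connectivity. In such studies, one system is often run several times from different initial states. With $p$ variables and $R$ experiments, the model is
$$
\dot x_j^{(r)}(t)=F_j\big(x^{(r)}(t)\big),\qquad t\in[0,1],\quad j\le p,\quad r\le R, \tag{1}
$$
and the data are
$$
y_{ij}^{(r)}=x_j^{(r)}(t_i)+\epsilon_{ij}^{(r)},\qquad i\le n. \tag{2}
$$

The kernel ODE (KODE) model of Dai and Li (2022) takes each functional $F_j$ to be a sum of main effects and pairwise interactions in a tensor product reproducing kernel Hilbert space. Their main result, Theorem 4, concerns $R=1$. Under sparsity and an inverse Poincaré inequality, it states that the squared error of their estimator along the trajectory has the order
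$$
(n/\log n)^{-\frac{2\beta_2}{2\beta_2+1}}+\frac{\log p}{n}+n^{-\frac{2\beta_1}{2\beta_1+1}}, \tag{3}
$$
and that this order is minimax. Here $\beta_1$ and $\beta_2$ are the smoothness of the trajectory and of the functional. The three terms are attributed to interactions, variable selection and errors in variables.

Other theory for nonparametric ODEs falls into three groups. The first allows large $p$, and includes network recovery (Chen et al., 2017) and confidence bands (Dai and Li, 2024). The second gives upper bounds for particular estimators (Li et al., 2021; Lahouel et al., 2024). The third, which is closest to our work, gives minimax rates in fixed dimension. Schötz (2026) and Schötz and Siebel (2024) obtain the exponent $2\beta/(2\beta+2+p)$ for Hölder fields when the trajectories cover the domain. They also identify the error $n^{-2\beta}$ due to discrete sampling. Henneuse (2025) treats Lipschitz fields with random initial states, and Yi et al. (2026) treat time-dependent fields with noiseless trajectories. These minimax results do not cover growing $p$ or sparse interactions.

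In this article, we give matching upper and lower bounds in $n$, $R$ and $p$ jointly, with no covering, independence or eigenvalue condition on the trajectories. Each term of (3) changes. First, the nonparametric exponent is $2\beta/(2\beta+3)$, as for a scalar equation, and interactions add no logarithm. For $R=1$ this is slower than (3), which we show is not attainable uniformly over Sobolev balls. Second, variable selection can cost $\{\log p/(nR)\}^{\beta/(\beta+1)}$, polynomially more than in sparse additive regression (Raskutti et al., 2012). Third, the errors-in-variables term can be removed.

Our estimator builds on several known ideas. It iterates the two-step method of Varah (1982). Iterated smoothing and fitting appear in Poyton et al. (2006), and Picard iteration is used for parametric estimation by Talitckii and Peet (2025). We use the weighted norm of Bielecki (1956), and the coarse-to-fine schedule of multigrid methods. The absence of a logarithm parallels energy-norm sparse grids (Bungartz and Griebel, 2004); see also Dai and Chien (2017) and Liu et al. (2023) on derivative estimation in ANOVA regression. One lower bound uses the mixture method of sparse detection (Ingster and Suslina, 2003). The new steps are a logarithm-free noise bound along arbitrary Lipschitz curves, a contraction that loses only a constant to sample splitting, and lower bounds for selection under the ODE constraint.

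Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Kernel Ordinary Differential Equations with Multiple Experiments

### 2.1 Motivating example

The larger gene networks analyzed by Dai and Li (2022, Section 6) have $p=100$, $n=21$ and $R=46$. Their analysis pools the experiments, while their theory covers only one. A curve smoothed from 21 points is a poor regressor, and it does not improve as $R$ grows. One would like to know whether this limits the accuracy of the pooled estimate.

### 2.2 Function space and loss

Fix $\beta>1$ and an order of interaction $d\ge2$. Dai and Li take $d=2$. Let $\phi_1=1$, $\phi_{2a}(z)=\sqrt2\cos az$ and $\phi_{2a+1}(z)=\sqrt2\sin az$. For $u\subset\{1,\dots,p\}$ with $1\le|u|\le d$ and $\nu\in\{1,2,\dots\}^u$, put $\phi_\nu(z)=\prod_{k\in u}\phi_{\nu_k}(z_k)$ and $w_\nu=\prod_{k\in u}\nu_k$. The tensor product Sobolev space $\mathcal H_u$ consists of the functions
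$$
f=\sum_\nu c_\nu w_\nu^{-\beta}\phi_\nu,\qquad \|f\|_{\mathcal H}^2=\sum_\nu c_\nu^2<\infty .
$$
Write $\mathrm{Lip}(f)=\max_k\|\partial f/\partial z_k\|_\infty$, and define
$$
\mathcal G=\Big\{\sum_{i=1}^s f_i:\ f_i\in\mathcal H_{u_i},\ 1\le |u_i|\le d,\ \sum_{i=1}^s\big(\|f_i\|_{\mathcal H}+\mathrm{Lip}(f_i)\big)\le M\Big\}. \tag{4}
$$
The sets $u_i$ are unknown. The Lipschitz bound makes (1) well posed, and it follows from the norm bound when $\beta>3/2$.

Periodicity is only a convenience. Functions on $[-1,1]^u$ have periodic extensions with comparable norms, and all trajectories in our lower bounds stay in $[-1,1]^p$. The minimax rates therefore hold also for systems confined to this cube.

We call a collection $g=(g^{(1)},\dots,g^{(R)})$ of functions on $[0,1]$ an *array*. Operations on arrays act on each experiment separately. Put
$$
\|g\|_\gamma^2=\frac1R\sum_{r=1}^R\int_0^1e^{-2\gamma t}g^{(r)}(t)^2dt,\qquad \|g\|=\|g\|_0,\qquad Vg(t)=\int_0^tg .
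$$
The loss is $\mathcal L_j=\|\widehat F_j(x)-F_j(x)\|^2$. For $R=1$, it is the loss in Theorem 4 of Dai and Li.

### 2.3 Two-step collocation estimation

Let $R=1$, $\|h\|_n^2=n^{-1}\sum_ih(t_i)^2$, and let $H^b$ be the Sobolev space on $[0,1]$. For $G\in\sum_u\mathcal H_u$, let $\mathcal P^uG$ collect the basis terms that depend on exactly the variables in $u$. Put $J(G)=\sum_{u\ne\emptyset}\|\mathcal P^uG\|_{\mathcal H}$, the penalty of Lin and Zhang (2006). The KODE estimator is defined by
$$
\begin{aligned}
\widehat x_k&=\arg\min_{h}\ \|y_k-h\|_n^2+\lambda\|h\|_{H^{\beta+1}}^2,\\
(\widehat\theta_j,\widehat F_j)&\in\arg\min_{\theta,G}\ \|y_j-\theta-VG(\widehat x)\|_n^2+\tau J(G).
\end{aligned} \tag{5}
$$

## 3 Estimation

### 3.1 Pooled derivative matching

Consider data on a grid $\mathcal T_m=[0,1]\cap\{(a+\frac12)/m:a\in\mathbb Z\}$, where $m$ need not be an integer. Choose an integer resolution $N\ge 1$ with $m\ge m_0N$, where $m_0$ is a large constant.

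For $b=0,\dots,N$, let $\Lambda_b(t)=(1-|Nt-b|)_+$. Let $P_b$ be the least squares polynomial of degree $\lceil\beta\rceil$ for the data in the support of $\Lambda_b$. Define the linear smoother
$$Sy=\sum_b\Lambda_bP_b=\sum_iW_i\,y_i.$$
Given arrays $\tilde x=(\tilde x_1,\dots,\tilde x_p)$ of regressors, we fit
$$
\widehat F_j\in\arg\min_{G\in\mathcal G}\ \|(Sy_j)'-G(\tilde x)\|_\gamma . \tag{6}
$$
The set $\mathcal G$ is compact in the supremum norm, so a measurable minimizer exists. Problem (6) is a minimum over at most $(p+1)^{sd}$ convex programs.

### 3.2 Estimation procedure

We obtain the regressors from the fitted equations themselves, so that they too benefit from pooling. Set $\gamma=9dM2^{\beta+1}$, take $m_0\ge2\gamma$, and let
$$
N^*=\min\Big\{\frac n{2m_0},\ (nR)^{\frac1{2\beta+3}},\ \Big(\frac{nR}{\log p}\Big)^{\frac1{2\beta+2}}\Big\}.
$$

**Algorithm 1** (Iterated collocation).

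1. If $N^*<1$, return zero. Otherwise set $L=\lfloor\log_2N^*\rfloor$ and $\tilde x^{[0]}=0$.
2. For $l=0,\dots,L$, let block $l$ consist of the indices $i\le n$ that are odd multiples of $2^{L-l}$, and do the following for all $j$.
   - Compute $\widehat F_j^{[l]}$ from (6), using block $l$, resolution $2^l$ and regressors $\tilde x^{[l]}$.
   - Set $\tilde x_j^{[l+1]}=a_j+V\widehat F_j^{[l]}(\tilde x^{[l]})$. If the initial states are known, $a_j=x_j(0)$. Otherwise, in each experiment, $a_j$ is the average of $y_{ij}-V\widehat F_j^{[l]}(\tilde x^{[l]})(t_i)$ over the $i$ in block $l$ with $t_i\le1/\gamma$.
3. Return $\widehat F^{[L]}$.

The blocks are disjoint. When $t_i=i/n$, block $l$ is the grid $\mathcal T_{m_l}$ with $m_l=n2^{l-L-1}\ge m_02^l$.

## 4 Theoretical Properties

We work under two assumptions.

**Assumption 1.** Every $F_j$ belongs to $\mathcal G$.

**Assumption 2.** The initial states lie in $[-1,1]^p$, $t_i=i/n$, and the errors are independent $N(0,\sigma^2)$.

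Throughout, $n,R\ge1$ and $p\ge2$. We take $M\ge M_0(\beta)\ge1$, a constant large enough for $\mathcal G$ to contain the examples in the lower bounds. Constants $c,C>0$ depend only on $(\beta,d,s,M,\sigma)$. Suprema are over all admissible functionals and initial states. Infima are over all estimators, which may use the initial states and need not lie in $\mathcal G$. For $K\in[1,\infty]$, define
$$
\psi(K)=\min\Big\{1,\ n^{-2\beta}+(nR)^{-\frac{2\beta}{2\beta+3}}+\Big(\frac{\min(\log p,K)}{nR}\Big)^{\frac\beta{\beta+1}}+\frac{\log p}{nR}\Big\}.
$$
When $K=\infty$, dropping the last term changes $\psi$ by at most a factor of two.

We begin with the whole system.

**Theorem 1** (Optimal estimation of all functionals). *Under Assumptions 1 and 2, for all $n,R,p$,*
$$
c\,\psi(\infty)\le\inf_{\widehat F}\sup\ \mathbb E\max_{j\le p}\mathcal L_j\le C\psi(\infty).
$$
*Algorithm 1 attains the upper bound. With unknown initial states, it satisfies $\mathbb E\max_j\mathcal L_j\le C\{\psi(\infty)+1/n\}$.*

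We make three remarks. First, the order of interaction affects only the constants. In regression, interactions of order $d$ raise the risk by a power of a logarithm (Lin, 2000). That factor comes from basis functions with moderate frequencies in several variables. These vary slowly along a trajectory, so differentiation amplifies their noise less.

Second, the last term of (3) has no counterpart. Here $\beta_1=\beta+1$ by Lemma 4. If $R/n^{1/\beta}\to\infty$ and $p$ grows polynomially in $n$, the risk is $o(n^{-2\beta_1/(2\beta_1+1)})$, whether or not the initial states are known. The accuracy of the individually smoothed curves is thus no barrier, which answers the question in Section 2.1.

Third, the exponent $\beta/(\beta+1)$ has a simple origin. An effect with $N$ oscillations has size $N^{-\beta}$, but it moves the trajectory by only $N^{-\beta-1}$. Resolving $p$ alternatives then requires $nRN^{-2\beta-2}\gtrsim\log p$.

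Next, we consider one prescribed functional.

**Theorem 2** (Optimal estimation of one functional). *Under Assumptions 1 and 2, for each $j$, each $\eta>0$ and all $n,R,p$,*
$$
c\,\psi(R)\le\inf_{\widehat F_j}\sup\ \mathbb E\,\mathcal L_j\le C_\eta\,\psi(Rn^\eta).
$$
*With unknown initial states, the upper bound holds after adding $C/n$.*

Since $\psi(Rn^\eta)\le n^\eta\psi(R)$, the two bounds always agree up to a factor $n^{o(1)}$. They agree up to constants in either of the following cases:

- $\log p\lesssim R+(nR)^{1/(2\beta+3)}$, which covers every $p$ polynomial in $nR$;
- $R\lesssim n^a$ for a fixed $a<1/(2\beta+2)$, with $p$ arbitrary and $\eta$ chosen small.

The selection term of one functional stops growing when $\log p$ reaches about $R$. The reason is that sparse dynamics can produce only a limited number of distinguishable regressors in $R$ experiments (Lemma 5).

For $R=1$, with known or unknown initial states, the minimax rate is therefore
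$$
\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+3}}+\frac{\log p}n\Big\}. \tag{7}
$$
For fixed $p$, $\beta_2=\beta$ and $\beta_1=\beta+1$, expression (3) is of smaller order than (7). Our lower bound for this case also holds in probability, so no estimator attains (3) uniformly. The discrepancy arises in Step 2 of Dai and Li's upper bound, where the norm of a primitive is bounded below by the norm of its integrand.

Their inverse Poincaré condition, $|\partial F_j/\partial z_k|\le B\|F_j\|_{L_2}$, does not remove this conflict for Sobolev kernels. If it is imposed on the true functionals, the examples in Step 1 of Section A.1.2 satisfy it with a fixed $B$. If it is imposed on the whole space with a single $B$, then the Arzelà–Ascoli and Riesz theorems force that space to be finite dimensional.

Finally, we show that KODE is optimal for the corrected rate. Neither sparsity nor the inverse Poincaré condition is needed.

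**Theorem 3** (Optimality of KODE without sparsity). *Let $R=1$, $\beta\ge2$ and $\log p=o(n)$. Suppose Assumption 2 holds and $|\mathcal P^\emptyset F_k|+J(F_k)\le M$ for all $k$. Put*
$$N=\min\{n^{1/(2\beta+3)},(n/\log p)^{1/(2\beta)}\},\qquad \lambda=N^{-2\beta-2},\qquad \tau=C_0\lambda,$$
*where $C_0$ is a sufficiently large constant. Then, uniformly over these systems and over $j$, the estimator (5) satisfies*
$$
\mathcal L_j=O_p\Big(n^{-\frac{2\beta}{2\beta+3}}+\frac{\log p}n\Big).
$$

The examples used for the lower bound in Theorem 2 satisfy these hypotheses, so this rate is optimal.

## 5 Conclusion and Discussion

In this article, we have found the minimax rate for sparse kernel ODE systems with any number of experiments. Pooling removes the error from smoothing single curves, interactions cost only constants, and variable selection is harder than in regression.

Some questions remain open. Theorem 2 leaves a factor $n^{o(1)}$ when $R$ is large and $\log p$ is larger still. For unknown initial states, we do not know the exact rate once $\psi$ falls below $1/n$. Algorithm 1 uses knowledge of $\beta$, $s$ and $M$, and we have not studied adaptation or numerical performance.

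## References

Bielecki, A. (1956). Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci. Cl. III*, 4:261–264.

Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. *Acta Numerica*, 13:147–269.

Carl, B. (1981). Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.*, 41:290–306.

Chen, S., Shojaie, A., and Witten, D. M. (2017). Network reconstruction from high-dimensional ordinary differential equations. *J. Amer. Statist. Assoc.*, 112:1697–1707.

Dai, X. and Chien, P. (2017). Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850.

Dai, X. and Li, L. (2022). Kernel ordinary differential equations. *J. Amer. Statist. Assoc.*, 117:1711–1725. arXiv:2008.02915.

Dai, X. and Li, L. (2024). Post-regularization confidence bands for ordinary differential equations. *J. Mach. Learn. Res.*, 25. arXiv:2110.12510.

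Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463.

Henneuse, H. (2025). Pointwise minimax vector field reconstruction from noisy ODE. arXiv:2503.08355.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lahouel, K., Wells, M., Rielly, V., Lew, E., Lovitz, D., and Jedynak, B. M. (2024). Learning nonparametric ordinary differential equations from noisy data. *J. Comput. Phys.* arXiv:2206.15215.

Li, K., Wang, F., Liu, R., Yang, F., and Shang, Z. (2021). Calibrating multi-dimensional complex ODE from noisy data via deep neural networks. arXiv:2106.03591.

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.*, 28:734–755.

Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.*, 34:2272–2297.

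Liu, R., Li, K., and Li, M. (2023). Estimation and hypothesis testing of derivatives in smoothing spline ANOVA models. arXiv:2308.13905.

Poyton, A. A., Varziri, M. S., McAuley, K. B., McLellan, P. J., and Ramsay, J. O. (2006). Parameter estimation in continuous-time dynamic models using principal differential analysis. *Comput. Chem. Eng.*, 30:698–708.

Raskutti, G., Wainwright, M. J., and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, 13:389–427.

Schötz, C. (2026). Nonparametric estimation of ordinary differential equations: Snake and stubble. *Bernoulli*, 32:1880–1906.

Schötz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

Talitckii, A. and Peet, M. M. (2025). Picard iteration for parameter estimation in nonlinear ordinary differential equations using low-quality data. arXiv:2412.20216.

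Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Varah, J. M. (1982). A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Statist. Comput.*, 3:28–46.

Yi, S., Balakrishnan, S., and Mena, G. (2026). Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.

## A Proofs

Write $D(\tilde x)=\max_k\|\tilde x_k-x_k\|_\gamma$. Every $G\in\mathcal G$ has $\|G\|_\infty\le C$. For every $\gamma>0$,
$$
\|G(\tilde x)-G(x)\|_\gamma\le dM\,D(\tilde x),\qquad \|Vg\|_\gamma\le\gamma^{-1}\|g\|_\gamma,\qquad e^{-\gamma}\|g\|\le\|g\|_\gamma\le\|g\|. \tag{8}
$$
The second inequality is Young's convolution inequality with kernel $e^{-\gamma t}$.

### A.1 Proof of Theorem 1

We prove the upper bound in Section A.1.1 and the lower bound in Section A.1.2. The auxiliary lemmas follow in Section A.1.3.

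#### A.1.1 Upper bound

If $N^*<1$, then $\psi(\infty)\ge c$ and the zero estimator suffices. Otherwise let $N=2^L$. By the definition of $N^*$,
$$
\frac{N^2(N+\log p)}{nR}\le2N^{-2\beta}\le C\psi(\infty). \tag{9}
$$
Put $\rho^2=N^{-2\beta}$ if the initial states are known, and $\rho^2=N^{-2\beta}+1/n$ if they are not. Let $\rho_l=2^{\beta(L-l)}\rho$ and $D_l=D(\tilde x^{[l]})$.

**Step 1: Bounding one fit.** The arrays $\tilde x^{[l]}$ have derivatives bounded by $C$ and are independent of block $l$. Apply Lemma 1 conditionally on them, with $Q=p$, and let $\Gamma^{[l]}=\max_j\Gamma_j$. We have $4^l/m_l\le2N^2/n$. A union bound over $j$ and (9) give
$$
\mathbb E(\Gamma^{[l]})^2\le C\Big\{2^{-2\beta l}+\frac{N^2(N+\log p)}{nR}\Big\}\le C\rho_l^2 .
$$
Moreover, $g_j=\widehat F_j^{[l]}(\tilde x^{[l]})-F_j(x)$ satisfies $\|g_j\|_\gamma\le3dMD_l+\Gamma^{[l]}$.

**Step 2: Bounding one update.** We have
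$$\tilde x_j^{[l+1]}-x_j=a_j-x_j(0)+Vg_j,\qquad \|Vg_j\|_\gamma\le\|g_j\|_\gamma/\gamma.$$
If the initial states are unknown, $a_j-x_j(0)$ is a noise average $\bar\epsilon_j$ minus an average of values $Vg_j(t_i)$ with $t_i\le1/\gamma$. In each experiment, the Cauchy–Schwarz inequality gives
$$
|Vg_j(t_i)|\le e(2\gamma)^{-1/2}\Big(\int_0^1e^{-2\gamma t}g_j^2\,dt\Big)^{1/2}.
$$
The constant function $1$ has weighted norm at most $(2\gamma)^{-1/2}$. The second average therefore has norm at most $2\|g_j\|_\gamma/\gamma$.

Each $\bar\epsilon_j^{(r)}$ averages at least $m_l/(2\gamma)$ errors. The chi-squared tail bound and (9) give
$$
\mathbb E\max_j\|\bar\epsilon_j\|_\gamma^2\le C\,\frac{R+\log p}{m_lR}\le C\rho_l^2 .
$$

**Step 3: Putting the bounds together.** Let $e_l=(\mathbb ED_l^2)^{1/2}$. In both cases,
$$
e_{l+1}\le\frac{9dM}\gamma e_l+C\rho_l=2^{-\beta-1}e_l+C\rho_l .
$$
Hence $e_{l+1}/\rho_{l+1}\le\frac12e_l/\rho_l+C$. Since $e_0\le C$ and $\rho_0\ge1$, we obtain $e_L\le C\rho$. The second inequality of Lemma 1 and (8) now give $\mathbb E\max_j\mathcal L_j\le C\rho^2$.

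#### A.1.2 Lower bound

We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Varshamov–Gilbert.* For $N\ge8$, there are at least $2^{N/8}$ nonzero vectors in $\{0,1\}^N$ with pairwise Hamming distances at least $N/8$.
- *Fano.* Suppose $T\ge16$ hypotheses have targets at mutual distance at least $2\delta$ in a fixed seminorm. Suppose also that their Kullback–Leibler divergences from a common law are at most $\frac14\log T$. Then, under one of them, any given estimator errs by at least $\delta$ with probability at least $1/2$.

The loss evaluates the estimator at the true state, which might itself reveal the hypothesis. Each construction below accounts for this. Functionals and initial states that are not specified are zero.

**Step 1: The first two terms.** We use the conjugation device of Schötz and Siebel (2024). Fix a nonzero smooth $\varphi$ supported in $(0,1)$ with $|\varphi'|\le1/2$. For $\kappa\in(0,1]$ and $\omega\in\{0,1\}^N$, define on $[0,1]$
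$$
g_\omega(z)=\kappa N^{-\beta-1}\sum_{b=0}^{N-1}\omega_b\varphi(Nz-b),\qquad h_\omega=\frac1{1+g_\omega'}-1 .
$$
Extend $h_\omega$ by zero to $[-\pi,\pi]$, and then periodically. We have $\|h_\omega^{(q)}\|_\infty\le C_qN^{q-\beta}$ for all integers $q\ge0$. By interpolation, $\|h_\omega\|_{\mathcal H}+\mathrm{Lip}(h_\omega)$ is bounded in terms of $\beta$. On each cell with $\omega_b=1$, we have $\int h_\omega^2\ge c\kappa^2N^{-2\beta-1}$.

Let $F_1(z)=1+h_\omega(z_1)$. The solution satisfies $x_1(t)+g_\omega(x_1(t))=t$. It maps $[0,1]$ onto itself with speed at most $2$, and $|x_1(t)-t|\le\kappa N^{-\beta-1}$. Thus
$$
\mathcal L_1\ge\frac12\int_0^1\{\widehat F_1(z,0,\dots,0)-1-h_\omega(z)\}^2dz, \tag{10}
$$
and the seminorm on the right does not depend on $\omega$.

For $N=n$, we have $x_1(t_i)=t_i$ for every $\omega$. The all-zero and all-one vectors then give the same data distribution, so the risk is at least $cn^{-2\beta}$.

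For $N=32+\lceil(nR)^{1/(2\beta+3)}\rceil$, the divergence from the law under $\omega=0$ is at most
$$\kappa^2nRN^{-2\beta-2}/(2\sigma^2)\le\kappa^2N/(2\sigma^2).$$
Take $\kappa$ to be a small constant. The two standard facts give $\mathcal L_1\ge c(nR)^{-2\beta/(2\beta+3)}$ with probability at least $1/2$ under some $\omega\neq0$.

**Step 2: The term in $p$.** Let $N=\lceil(nR/\log p)^{1/(2\beta+2)}\rceil$, $\kappa=\min(1,\sigma)/2$, $a=\kappa N^{-\beta-1}$, and
$$b(t)=(\sin Nt,\ 1-\cos Nt)^\top.$$
Take $F_1=1$ and $F_j(z)=a\,\alpha_j^\top b'(z_1)$ for $j\ge2$, with $\alpha_j$ in the unit disc. These functionals lie in $\mathcal G$. The solution is $x_1(t)=t$ and $x_j(t)=a\,\alpha_j^\top b(t)$.

Relative to $\alpha_j=0$, the likelihood ratio of coordinate $j$ is $\exp(\alpha_j^\top U_j-\alpha_j^\top\Omega\alpha_j/2)$, where
$$
U_j=\frac a{\sigma^2}\sum_{r,i}y_{ij}^{(r)}b(t_i),\qquad \Omega=\frac{Ra^2}{\sigma^2}\sum_ib(t_i)b(t_i)^\top,\qquad\|\Omega\|_{\rm op}\le\log p .
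$$
Draw the $\alpha_j$ independently, with density proportional to $\exp(\alpha^\top\Omega\alpha/2)$ on the disc. They are then independent a posteriori, with densities proportional to $\exp(\alpha^\top U_j)$. If $|U_j|\le1$, the posterior density of $\alpha_j$ is at least $e^{-2}$ times the uniform density.

Under $\alpha_j=0$, we have $U_j\sim N(0,\Omega)$. A change of measure gives, for every $\alpha_j$,
$$
\mathbb P(|U_j|\le1)\ge e^{-1}p^{-1/2}\{1-e^{-1/(2\log p)}\}\ge c/p .
$$
By independence, some $j\ge2$ has $|U_j|\le1$ with probability at least $c$. Take the first such $j$, and condition on the data and on all other $\alpha_k$.

For fixed $t$, the value $\widehat F_j(x(t))$ depends on $\alpha_j$ only through $\alpha_j^\top b(t)$. The unit vector $v=(-\sin(Nt/2),\cos(Nt/2))^\top$ satisfies
$$v^\top b(t)=0,\qquad v^\top b'(t)=N\sin(Nt/2).$$
Reversing the $v$-component of $\alpha_j$ preserves both $\widehat F_j(x(t))$ and the uniform law. Under the uniform law, the mean squared error at $t$ is therefore at least $a^2N^2\sin^2(Nt/2)/4$.

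Since $\int_0^1\sin^2(Nt/2)dt\ge(1-\sin1)/2$, the Bayes risk for $\max_j\mathcal L_j$ is at least
$$
cN^{-2\beta}\ge c\min\big[1,\{\log p/(nR)\}^{\beta/(\beta+1)}\big].
$$
Together with Step 1, this proves Theorem 1. $\square$

#### A.1.3 Auxiliary lemmas for Theorem 1

**Lemma 1.** *Let $\tilde x_1,\dots,\tilde x_p$ be nonrandom arrays with derivatives bounded by a constant. Suppose at most $Q\ge2$ of them are distinct. Then (6) satisfies*
$$
\|\widehat F_j(\tilde x)-F_j(x)\|_\gamma\le3dMD(\tilde x)+\Gamma_j,\qquad\|\widehat F_j(x)-F_j(x)\|_\gamma\le4dMD(\tilde x)+\Gamma_j,
$$
*where, for each $q>0$, with probability at least $1-e^{-q}$,*
$$
\Gamma_j^2\le C\Big\{N^{-2\beta}+\frac{N^2(N+\log Q+q)}{mR}\Big\}.
$$

**Proof of Lemma 1.** Write $(Sy_j)'=F_j(x)+b+\xi$, where $\xi=(S\epsilon_j)'$. By Lemmas 3 and 4, $\|b\|_\gamma\le CN^{-\beta}$.

Let $Z$ be the vector of standardized errors. By Lemma 3, we can write $\langle\xi,g\rangle_\gamma=\bar\sigma Z^\top Ag$, where $\bar\sigma^2=CN^2/(mR)$ and $A$ is a linear map with
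$$
|Ag|\le\|g\|_\gamma,\qquad |Ag|^2\le CN^{-2}\max_r\big(\|\dot g^{(r)}\|_\infty^2+N\|g^{(r)}\|_\infty^2\big).
$$
Let $\bar\nu=\max_k\nu_k$. The array $\phi_\nu(\tilde x)$ is bounded by $C$, and its derivative is bounded by $C\bar\nu$. Hence
$$
|A\phi_\nu(\tilde x)|^2\le C\min\{1,(\bar\nu^2+N)/N^2\}\le C\bar\nu/N .
$$

Fix sets $u_1,\dots,u_{2s}$. Apply Lemma 2 with $\lambda=N^{-2\beta}$ to the vectors $a_{i\nu}=w_\nu^{-\beta}A\phi_\nu(\tilde x)$, where $\nu$ ranges over the indices of $\mathcal H_{u_i}$. Let $\nu'$ be $\nu$ with one largest entry removed. Then
$$
|a_{i\nu}|^2/\lambda\le C(N/\bar\nu)^{2\beta-1}w_{\nu'}^{-2\beta}.
$$
Since $2\beta-1>1$, comparison with an integral gives $\sum_{k\ge1}\min\{1,(B/k)^{2\beta-1}\}\le CB$ for every $B>0$. Summing first over $\bar\nu$, we obtain
$$
\sum_{i,\nu}\min(1,|a_{i\nu}|^2/\lambda)\le CN\Big(\sum_{k\ge1}k^{-2\beta/(2\beta-1)}\Big)^{d-1}\le CN. \tag{11}
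$$

The choices of $u_1,\dots,u_{2s}$ give at most $(Q+1)^{2sd}$ distinct families $(a_{i\nu})$. For each $G\in\mathcal G$, the difference $G-F_j$ has coefficients of norm at most $2M$ in one of these families. Let $\Xi$ be $\bar\sigma$ times the largest of the corresponding variables $\Upsilon$ in Lemma 2. Then $\Delta=(\widehat F_j-F_j)(\tilde x)$ satisfies
$$
\langle\xi,\Delta\rangle_\gamma\le\Xi\,(\|\Delta\|_\gamma+2MN^{-\beta}).
$$
By (11) and a union bound, $\Xi^2\le C\bar\sigma^2(N+\log Q+q)$ with probability at least $1-e^{-q}$.

Comparing $\widehat F_j$ with $F_j$ in (6) gives
$$
\|\Delta\|_\gamma^2\le2\{dMD(\tilde x)+\|b\|_\gamma\}\|\Delta\|_\gamma+2\langle\xi,\Delta\rangle_\gamma .
$$
Either $\|\Delta\|_\gamma\le2MN^{-\beta}$, or the last term is at most $4\Xi\|\Delta\|_\gamma$. In both cases, $\|\Delta\|_\gamma\le2dMD(\tilde x)+\Gamma_j$ with $\Gamma_j=CN^{-\beta}+4\Xi$. The two claims follow from (8) and the triangle inequality. $\square$

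**Lemma 2.** *Let $a_\iota$ be vectors in a Euclidean space with $\sum_\iota|a_\iota|^2<\infty$. Let $Z$ be standard normal and $\lambda>0$. There is a random variable $\Upsilon\ge0$ such that, for all $c\in\ell_2$,*
$$
Z^\top\sum_\iota c_\iota a_\iota\le\Upsilon\Big(\Big|\sum_\iota c_\iota a_\iota\Big|+\sqrt\lambda\,|c|\Big).
$$
*For each $q>0$, with probability at least $1-e^{-q}$, $\Upsilon\le\{\sum_\iota\min(1,|a_\iota|^2/\lambda)\}^{1/2}+\sqrt{2q}$.*

**Proof of Lemma 2.** This is the usual effective dimension argument. Put $Bc=\sum_\iota c_\iota a_\iota$, $\Sigma=BB^*$, $\Pi=\Sigma(\Sigma+\lambda)^{-1}$ and $\Upsilon=|\Pi^{1/2}Z|$. Then
$$
Z^\top Bc=(\Pi Z)^\top Bc+\lambda\langle B^*(\Sigma+\lambda)^{-1}Z,c\rangle .
$$
The first claim follows from $\Pi^2\preceq\Pi$ and $\lambda^2\Sigma(\Sigma+\lambda)^{-2}\preceq\lambda\Pi$.

Since $\Sigma\succeq a_\iota a_\iota^\top$,
$$
\mathbb E\Upsilon^2=\sum_\iota a_\iota^\top(\Sigma+\lambda)^{-1}a_\iota\le\sum_\iota\frac{|a_\iota|^2}{|a_\iota|^2+\lambda}.
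$$
As $\Upsilon$ is 1-Lipschitz in $Z$, Gaussian concentration gives the second claim. $\square$

**Lemma 3.** *For $m_0$ large enough, $\|(Sh-h)'\|_{L_2}\le CN^{-\beta}\|h\|_{H^{\beta+1}}$. Moreover,*
$$
\sum_i\Big(\int_0^1W_i'g\Big)^2\le\frac Cm\min\big\{N^2\|g\|_{L_2}^2,\ \|g'\|_{L_2}^2+N\|g\|_\infty^2\big\},
$$
*where the second bound applies to $g\in H^1$.*

**Proof of Lemma 3.** Rescale each fitting window to $[0,1]$. The normalized Gram matrix of the monomials is then a Riemann sum, with mesh at most $1/m_0$, for a fixed positive definite matrix. Its inverse is bounded once $m_0$ is large. Hence the $W_i$ are Lipschitz, and
$$
|W_i(t)|+N^{-1}|W_i'(t)|\le C(N/m)\,1\{|t-t_i|\le2/N\}. \tag{12}
$$
Since $\sum_b\Lambda_b=1$, the smoother reproduces polynomials of degree $\lceil\beta\rceil$.

Let $I$ be one of the $N$ cells of length $1/N$, and let $I^*$ be its $2/N$-neighborhood in $[0,1]$. The Bramble–Hilbert lemma for real orders (Dupont and Scott, 1980), with Sobolev embedding and scaling, gives a polynomial $P$ of degree $\lceil\beta\rceil$ such that
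$$
N\|h-P\|_{L_\infty(I^*)}+\|(h-P)'\|_{L_\infty(I^*)}\le CN^{1/2-\beta}|h|_{H^{\beta+1}(I^*)} .
$$
By (12), $\|(Sh-h)'\|_{L_2(I)}\le CN^{-\beta}|h|_{H^{\beta+1}(I^*)}$. The $I^*$ have bounded overlap, so squaring and summing proves the first claim.

Each $t$ lies in the supports of at most $Cm/N$ of the $W_i$. By (12) and the Cauchy–Schwarz inequality,
$$
\sum_i\Big(\int W_i'g\Big)^2\le\frac{CN^2}m\|g\|_{L_2}^2,\qquad\sum_i\Big(\int W_ig'\Big)^2\le\frac Cm\|g'\|_{L_2}^2,\qquad\sum_iW_i(t)^2\le\frac{CN}m .
$$
The first inequality is the first bound. The other two give the second bound after an integration by parts. $\square$

**Lemma 4.** *(i) Let $1\le b\le\beta$, and suppose $\|g_k\|_{H^{\max(b,2)}}\le B$ for $k\in u$. Then $\|f(g)\|_{H^b}\le C_B\|f\|_{\mathcal H}$ for all $f\in\mathcal H_u$.*

*(ii) Under Assumptions 1 and 2, $\|x_k^{(r)}\|_{H^{\beta+1}}\le C$, and this constant does not depend on $s$.*

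**Proof of Lemma 4.** First consider $f\mapsto f\circ g$ for a single $g$ and smooth periodic $f$. Let $\Phi(z)=\int_{g(0)}^z(f')^2$, so that $|\Phi(g(t))|\le C_B\|f\|_{H^1}^2$. Integration by parts gives
$$
\int_0^1f'(g)^2\dot g^2=\Phi(g(1))\dot g(1)-\int_0^1\Phi(g)\ddot g\le C_B\|f\|_{H^1}^2 .
$$
The map is thus bounded at order $b=1$. For $b\ge2$, boundedness at order $b-1$ implies boundedness at order $b$, because $(f\circ g)'=(f'\circ g)\dot g$ and $H^{b-1}$ is an algebra. This gives $b=2$. Interpolation gives $1<b<2$, and induction gives all remaining $b$.

The Hilbert tensor product of these maps is bounded. It remains to restrict to the diagonal, which maps $H^b\otimes H^b$ boundedly into $H^b$. To see this, extend both factors periodically and apply the Cauchy–Schwarz inequality to the Fourier coefficients, using
$$
\sum_{k+k'=l}(1+|k|)^{-2b}(1+|k'|)^{-2b}\le C(1+|l|)^{-2b}.
$$
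Repeating this $|u|-1$ times proves (i).

For (ii), the $F_j$ are bounded and Lipschitz for the maximum norm, with constants free of $s$ and $p$. So all $x_k^{(r)}$ are bounded in $H^2$. If they are bounded in $H^q$ with $q\ge2$, then (i) and (1) bound them in $H^{\min(q,\beta)+1}$. Finitely many repetitions reach order $\beta+1$. $\square$

### A.2 Proof of Theorem 2

#### A.2.1 Upper bound

We may assume that $\eta<1$ and that $n$ exceeds a constant. If $\log p\le Rn^\eta$, Theorem 1 applies. Otherwise put
$$
N=\big\lfloor\min\{(nR)^{1/(2\beta+3)},\ n^{(1-\eta)/(2\beta+2)}\}\big\rfloor,\qquad\delta=N^{-\beta}\ge n^{-1/2}.
$$
Let $\mathcal N$ be the $\delta$-net of Lemma 5. Then $\log|\mathcal N|\le C_\eta(Rn^\eta+N)$, and hence
$$
N^2(N+\log|\mathcal N|)/(nR)\le C_\eta N^{-2\beta}. \tag{13}
$$

Let $\|\cdot\|_e$ be the empirical norm over the even time indices of all experiments. For arrays with bounded derivatives, each of $\|g\|$ and $\|g\|_e$ is at most $C$ times the other plus $C/n$.

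Let $\tilde x_k$ minimize $\|y_k-g\|_e$ over $g\in\mathcal N$. Choose $g_k\in\mathcal N$ with $\|g_k-x_k\|\le\delta$. Comparing $\tilde x_k$ with $g_k$ gives
$$
\|\tilde x_k-g_k\|_e\le2\|x_k-g_k\|_e+2\max_{g\in\mathcal N}\frac{|\langle\epsilon_k,g-g_k\rangle_e|}{\|g-g_k\|_e},
$$
with $0/0=0$. Over all $k$, this involves at most $p|\mathcal N|$ Gaussian variables, each of variance at most $C/(nR)$. Therefore
$$
\mathbb ED(\tilde x)^2\le C\{\delta^2+(\log|\mathcal N|+\log p)/(nR)\}.
$$

Now apply (6) with these regressors to the odd time indices, for which $m=n/2\ge m_0N$. These data are independent of $\tilde x$, and at most $|\mathcal N|$ of the $\tilde x_k$ are distinct. Lemma 1 and (13) give
$$\mathbb E\mathcal L_j\le C_\eta\{N^{-2\beta}+\log p/(nR)\}.$$
The loss is also bounded by a constant, so $\mathbb E\mathcal L_j\le C_\eta\psi(Rn^\eta)$. This estimator does not use the initial states.

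#### A.2.2 Lower bound

By symmetry, take $j=1$. Step 1 of Section A.1.2 gives the first two terms of $\psi(R)$.

**Step 1: The selection term.** Let $K=\min(\log p,R)$. If $K<32$, this term is at most a constant times the second one. Otherwise let $T=\lfloor2^{K/8}\rfloor$, so that $16\le T<p$. Choose $\zeta_2,\dots,\zeta_{T+1}\in\{0,1\}^R$ with pairwise Hamming distances at least $R/8$. Set $x_k^{(r)}(0)=\zeta_k^{(r)}$ for these indices $k$.

Take $N=\lceil(nR/K)^{1/(2\beta+2)}\rceil$, and let $h$ be the function $h_\omega$ of Section A.1.2 with all $\omega_b=1$. Hypothesis $k$ is
$$
F_1(z)=1+h(z_1)\frac{\sin z_k}{\sin1},
$$
with all other functionals zero. It has a single component, of order two.

The coordinates other than the first are constant in time and are the same under all hypotheses. As in (10),
$$
\mathcal L_1\ge\frac1{2R}\sum_r\int_0^1\big\{\widehat F_1\big(z,x_2^{(r)}(0),\dots,x_p^{(r)}(0)\big)-1-\zeta_k^{(r)}h(z)\big\}^2dz .
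$$
In this fixed seminorm, the squared distances between targets are at least $c\kappa^2N^{-2\beta}$. The divergences from the law under $F_1=1$ are at most $\kappa^2K/(2\sigma^2)$. For a small constant $\kappa$, Fano's inequality gives the lower bound
$$cN^{-2\beta}\ge c\{K/(nR)\}^{\beta/(\beta+1)}.$$

**Step 2: The last term.** We may assume $p\ge600$, since otherwise the second term again dominates. Put $\delta^2=\min\{1/4,\ \sigma^2\log p/(8nR)\}$. Fix a smooth periodic $\chi$ with $\chi(z)=z$ on $[0,1]$.

Draw $k$ uniformly from $\{2,\dots,p\}$ and set $\alpha_1=1$. Independently draw $\alpha_k$ uniformly from $[1,2]$ and every other $\alpha_l$ uniformly from $[0,8]$. Take zero initial states and
$$
F_k=\delta\alpha_k,\qquad F_l(z)=\alpha_l\{\delta-2\chi(z_k)/\alpha_k\}\quad(l\ne k).
$$
These functionals lie in $\mathcal G$. In every experiment,
$$x_k(t)=\delta\alpha_kt,\qquad x_l(t)=\delta\alpha_lt(1-t)\quad(l\ne k).$$
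All values lie in $[0,2\delta]$. Only coordinate $k$ distinguishes time $t$ from time $1-t$.

For $t\in[1/4,3/4]$, let $P_t$ be the joint law of the data and $x(t)$. Let $P_t^0$ be the corresponding law when every coordinate $l\ge2$ is a parabola with $\alpha_l$ uniform on $[0,8]$. Then $P_t^0=P_{1-t}^0$.

Consider the pair consisting of the data of one coordinate and its value at $t$. For the line, that value is uniform on $[\delta t,2\delta t]$. For a parabola, it is uniform on the larger interval $[0,8\delta t(1-t)]$. The density ratio is at most $6$. Given the value, the data are Gaussian in both cases, with means that differ by at most $2\delta$ in each entry.

Under the parabola law, the likelihood ratio of the pair thus has mean one and second moment at most
$$6\exp(4nR\delta^2/\sigma^2)\le6\sqrt p.$$
The ratio $dP_t/dP_t^0$ is the average of $p-1$ independent copies of this variable. Hence
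$$
\chi^2(P_t,P_t^0)\le\frac{6\sqrt p}{p-1}\le\frac14,\qquad\text{and so}\qquad\mathrm{TV}(P_t,P_{1-t})\le\frac12 .
$$

For $t\in[1/4,1/3]$, the targets at times $t$ and $1-t$ are $\pm\delta(1-2t)$. For any real number, the squared distances to these two targets sum to at least $2\delta^2/9$. The two Bayes errors therefore sum to at least $\delta^2/9$. Integrating over $t$ shows that the Bayes risk is at least $\delta^2/108$. This proves Theorem 2. $\square$

#### A.2.3 Auxiliary lemma for Theorem 2

**Lemma 5.** *Let $\mathcal C$ be the set of all arrays $x_k$ arising under Assumptions 1 and 2. For $\eta\in(0,1)$ and $\delta\in(0,1]$, there is a $\delta$-net $\mathcal N\subset\mathcal C$ for $\|\cdot\|$ with*
$$\log|\mathcal N|\le C_\eta(R\delta^{-\eta}+\delta^{-1/\beta}),$$
*uniformly in $p$.*

**Proof of Lemma 5.** Choose $b\in(1,\beta)$ and $\theta>0$ with
$$\theta(b+1)+1-b/\beta\le\eta.$$
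Choose $\Lambda\ge2$ with $\Lambda^\theta\ge sd$. We use the equivalent norm $\|\cdot\|_{\gamma'}$ with $\gamma'=4dM\Lambda$, and let constants depend on $\eta$. Let $\mathcal E(\delta)$ be the logarithm of the smallest size of a $\delta$-net of $\mathcal C$ contained in $\mathcal C$. It is finite by the Arzelà–Ascoli theorem.

We use the following consequence of Carl (1981). If an operator between Hilbert spaces has $k$th singular value at most $Bk^{-a}$ for all $k$, then the image of the unit ball has $\delta$-entropy at most $C_a(B/\delta)^{1/a}$.

Fix arrays $g=(g_k)_{k\in u}$, and consider $f\mapsto f(g)$ on $\mathcal H_u$. It maps the $\nu$th orthonormal basis vector to an array of norm at most $Cw_\nu^{-\beta}$. Since $\sum_\nu w_\nu^{-\beta/b}<\infty$, the $k$th largest of these bounds is at most $Ck^{-b}$. The squared singular values beyond the $k$th thus sum to at most $Ck^{1-2b}$. It follows that the $k$th singular value is at most $Ck^{-b}$.

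On arrays, $V$ is a direct sum of $R$ Volterra operators, so its $k$th singular value is at most $CR/k$. Cover the image of the first map at radius $\delta'$, and then cover the image under $V$ of each covering ball. With $\delta'=(\delta/R)^{b/(b+1)}$, the set $\{Vf(g):\|f\|_{\mathcal H}\le M\}$ has $\delta$-entropy at most
$$
C\{(\delta')^{-1/b}+R\delta'/\delta\}\le C(R/\delta)^{1/(b+1)}. \tag{14}
$$

Every element of $\mathcal C$ has the form $x_j(0)+\sum_{i\le s}Vf_i(x)$, whose at most $sd$ arguments again lie in $\mathcal C$. Replace each argument by a nearest point of a smallest $\Lambda\delta$-net. By (8), this changes the element by at most $\delta/4$.

Next cover each of the $s$ summands at radius $\delta/(8s)$ using (14), and cover the initial values at radius $\delta/8$. We obtain a cover of radius $\delta/2$. Moving its centers into $\mathcal C$ at most doubles the radius. Thus, for all $\delta>0$,
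$$
\mathcal E(\delta)\le sd\,\mathcal E(\Lambda\delta)+C\big\{R\log(2+1/\delta)+(R/\delta)^{1/(b+1)}\big\}.
$$

We have $\mathcal E(\delta)=0$ once $\delta$ exceeds a constant. Iterating at most $\log_\Lambda(1/\delta)+C$ times gives, for $\delta\le1$,
$$
\mathcal E(\delta)\le C\delta^{-\theta}\big\{R\log(2+1/\delta)+(R/\delta)^{1/(b+1)}\big\}.
$$
The first term is at most $CR\delta^{-\eta}$, since $\theta<\eta$. By the choice of $b$ and $\theta$, the second is at most
$$
C(R\delta^{-\eta})^{1/(b+1)}(\delta^{-1/\beta})^{b/(b+1)}\le C(R\delta^{-\eta}+\delta^{-1/\beta}).\qquad\square
$$

### A.3 Proof of Theorem 3

Since $\beta\ge2$, we have $\mathrm{Lip}(f)\le C\|f\|_{\mathcal H}$. Lemma 4(ii), whose constant is free of $s$, gives $\|x_k\|_{H^{\beta+1}}\le C$. Also,
$$N\to\infty,\qquad N/n\le\lambda,\qquad \log p/n\le N^{-2\beta}.$$

Put $\|h\|_\lambda^2=\|h\|_n^2+\lambda\|h\|_{H^{\beta+1}}^2$. The elementary bound $\|h\|_{L_2}\le\|h\|_n+n^{-1}\|h'\|_{L_2}$, together with Sobolev interpolation and Young's inequality, gives
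$$\|h\|_{L_2}\le C(\|h\|_n+n^{-\beta-1}\|h\|_{H^{\beta+1}}).$$
Interpolating once more, and using $N\le n$, we obtain
$$
\|h\|_{H^b}\le CN^b\|h\|_\lambda,\qquad0\le b\le\beta+1. \tag{15}
$$

Let $\Xi_k=\sup_{h\ne0}\langle\epsilon_k,h\rangle_n/\|h\|_\lambda$. Extend $h$ periodically, and apply Lemma 2 to $a_\nu=n^{-1/2}\nu^{-\beta-1}(\phi_\nu(t_i))_{i\le n}$. This gives $\Xi_k^2\le C(N+q)/n$ with probability at least $1-e^{-q}$. Hence $\mathbb E\Xi_k^2\le C\lambda$. Moreover, with probability at least $1-2e^{-N}$,
$$
\Xi_j\le C\sqrt\lambda,\qquad\max_k\Xi_k\le CN^{-\beta}. \tag{16}
$$

**Step 1: Bounding the smoothed trajectories.** Comparing $\widehat x_k$ with $x_k$ in (5) gives
$$
\tfrac12\|\widehat x_k-x_k\|_\lambda^2\le2\Xi_k\|\widehat x_k-x_k\|_\lambda+C\lambda,
$$
so that $\|\widehat x_k-x_k\|_\lambda\le C(\Xi_k+\sqrt\lambda)$. On the event (16), inequality (15) yields
$$
\max_k\|\widehat x_k-x_k\|_{L_2}\le CN^{-\beta},\qquad\max_k\|\widehat x_k\|_{H^\beta}\le C. \tag{17}
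$$
Let $g_0=x_j(0)+VF_j(\widehat x)$. The weights $\|\partial F_j/\partial z_k\|_\infty$ are nonrandom and sum to at most $C$. By Markov's inequality,
$$
a:=\|g_0-x_j\|_\infty\le\sum_k\|\partial F_j/\partial z_k\|_\infty\|\widehat x_k-x_k\|_{L_2}=O_p(\sqrt\lambda).
$$

**Step 2: Bounding the fitted integral.** Work on the event (16), and let $h=\widehat\theta_j+V\widehat F_j(\widehat x)-g_0$. By (17) and Lemma 4(i), $h$ is an affine function plus a function whose $H^{\beta+1}$ norm is at most $CJ(\widehat F_j-F_j)$. On affine functions, that norm is at most $C\|\cdot\|_n$. Hence
$$
\|h\|_\lambda\le C\big[\|h\|_n+\sqrt\lambda\{J(\widehat F_j)+M\}\big].
$$
Comparing $(\widehat\theta_j,\widehat F_j)$ with $(x_j(0),F_j)$ in (5) gives
$$
\begin{aligned}
\|h\|_n^2+\tau J(\widehat F_j)&\le2a\|h\|_n+2\Xi_j\|h\|_\lambda+\tau M\\
&\le(2a+C_1\sqrt\lambda)\|h\|_n+C_1\lambda\{J(\widehat F_j)+M\}+\tau M,
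\end{aligned}
$$
where $C_1$ does not depend on $C_0$. If $C_0\ge2C_1$, it follows that $J(\widehat F_j)=O_p(1)$ and $\|h\|_\lambda=O_p(\sqrt\lambda)$.

**Step 3: Putting the bounds together.** We have $h'=(\widehat F_j-F_j)(\widehat x)$. By (15) and (17),
$$
\|(\widehat F_j-F_j)(x)\|_{L_2}\le CN\|h\|_\lambda+CJ(\widehat F_j-F_j)\max_k\|\widehat x_k-x_k\|_{L_2}=O_p(N^{-\beta}).
$$
Since $N^{-2\beta}=\max\{n^{-2\beta/(2\beta+3)},\log p/n\}$, this proves Theorem 3. $\square$
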